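# Peer Regret: A Regret Criterion That Forces Two Agents to Cooperate

Claude

*Autonomous unpublished manuscript*

## Abstract

Response regret allows two agents to cooperate in the repeated Prisoner's Dilemma, but two agents that always defect have no response regret either. We introduce peer regret, a criterion under which cooperation is compulsory. It bounds an agent's regret on many time scales, asks the agent to act sooner on larger opportunities, and compares it only with robots that meet the same criterion on shorter scales. The criterion refers only to the agent's own utility, and it can be met against every opponent.

Suppose that both agents in a repeated bimatrix game with observed actions meet the criterion on a common clock, and that neither can guarantee itself its maximum utility. We prove that, whatever algorithms they use, their average utilities converge almost surely to the set of individually rational outcomes that maximize the smaller utility. In the Prisoner's Dilemma, the frequency of mutual cooperation tends to one. Neither agent has to be more patient than the other. The time scales involved are enormous.

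## Introduction

A regret bound is a promise that an algorithm makes about its own utility. Such promises are useful in games because they combine. If two agents have no swap regret, their empirical play approaches the set of correlated equilibria (FV97), no matter who wrote the two programs. In the Prisoner's Dilemma, unfortunately, this means mutual defection. Zinkevich (Zin05) asked whether regret could be redesigned so that agents can keep an agreement by policing one another. His response regret removed the penalty on cooperating, but it put no penalty on mutual defection. Can a regret criterion *make* two selfish agents cooperate?

We show that it can. We give one attainable criterion, stated in terms of an agent's own utility, such that any two agents meeting it on a common clock approach the egalitarian part of the weak Pareto frontier. This holds in every bimatrix game with observed actions in which neither agent can guarantee its own maximum utility.

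We begin with the definitions from game theory and a block version of response regret. We then motivate and define peer regret, and state the results. The proofs follow, and we close with some open questions.

## Fundamentals

### Bimatrix Games and Egalitarian Outcomes

Agent $i\in\{1,2\}$ has a finite action set $A_i$ and a utility $u_i:A\to[0,1]$, where $A=A_1\times A_2$. Let $F$ be the convex hull of the vectors $(u_1(a),u_2(a))$, and let $m_i=\max_a u_i(a)$.

Let $v_i$ be the most that agent $i$ can guarantee with a mixed action. By the minimax theorem, the other agent has a mixed action that holds $i$ to $v_i$. A point $x\in F$ is **individually rational** if $x_i\ge v_i$ for both $i$. The game is **nondegenerate** if $v_i<m_i$ for both $i$. Define

$$e=\max_{x\in F}\min(x_1,x_2),\qquad e^*=\max_{x\in F,\ x_1\ge v_1,\ x_2\ge v_2}\min(x_1,x_2).$$

In the spirit of (Kal77), the **egalitarian set** is

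$$S=\{x\in F: x_i\ge\max(e^*,v_i)\text{ for } i=1,2\}.$$

No point of $F$ is strictly better for both agents than a point of $S$. Each agent may choose how to scale its utility into $[0,1]$. The choice moves $S$ along the frontier, and our results hold for every choice.

If each $u_i$ is maximized by just one joint action, then $S$ is a single Pareto-efficient point. To see this, suppose $S$ has two points. Since $S$ is convex and its points all have minimum coordinate $e^*$, one coordinate, say the first, equals $e^*$ throughout $S$. Some $x\in S$ then has $x_2>\max(e^*,v_2)$. If $e^*<m_1$, moving $x$ slightly toward the first agent's favorite outcome contradicts the definition of $e^*$. If $e^*=m_1$, then $S$ contains only that outcome.

**Game 1: The Prisoner's Dilemma, scaled to [0,1]**

| | D | C |
|---|---|---|
| **d** | 1/6, 1/6 | 1, 0 |
| **c** | 0, 1 | 5/6, 5/6 |

In Game 1, $v_i=1/6$ and $S=\{(5/6,5/6)\}$.

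### Behaviors

The game is repeated, and both agents observe each joint action. A **behavior of length $L$** assigns a mixed action to every history of fewer than $L$ joint actions. We also allow $L=\infty$. If the agents use $\sigma$ and $\tau$, of the same finite length, then $U(\sigma,\tau)\in F$ is the vector of their expected average utilities.

A behavior $\sigma$ **can produce** a history $h$ if it gives positive probability to each of its own actions in $h$. We write $\sigma_h$ for its continuation after $h$, cut to the length that the context requires.

We will describe some behaviors as procedures with private coins. By Kuhn's theorem, such a procedure is equivalent to a behavior. After a history that it can produce, that behavior is the mixture of the procedure's continuations, weighted by the conditional law of the coins.

Definitions and lemmas are stated for the first agent. They apply to the second by symmetry.

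## Response Regret in Blocks

Response regret compares an agent with a robot that takes its place at a random time and plays a trial, while the other agent responds to what the robot does. We use trials of fixed length.

Cut play into $n$ blocks of length $L$, and let $h_t$ be the history before block $t$. A **robot** is a behavior $\pi$ of length $L$. Placed at the start of block $t$, it would earn $U_1(\pi,\tau_{h_t})$. The **response regret** of $\sigma$ against $\tau$, with respect to $\pi$, is

$$\mathbf E\Big[\frac1n\sum_{t=1}^n U_1(\pi,\tau_{h_t})\Big]-U_1(\sigma,\tau).\tag{1}$$

The expectation is over the history generated by $\sigma$ and $\tau$. In (Zin05), trials have geometric length and the robot is built after the history is seen. Here the robot may depend on $\sigma$ and $\tau$, but not on their coin flips.

## Motivation for Peer Regret

Several criteria account for the responses of the other agent (dFM03; ADT12; ESWB25). In games, such criteria have been shown to permit cooperation. Policy equilibria include all coarse correlated equilibria, and so include mutual defection (ADMM18). Tit-for-tat has no repeated policy regret against itself, and minimizing that regret can give cooperative outcomes in experiments (LOYZ26). Learning to cooperate with every adaptive partner is impossible (LO22).

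There are also particular rules that reach good outcomes when all agents run them (KMRV98; SG03; PS05; MYP14; DT22). Reputation arguments give efficiency under unequal patience (ET97) or common interests (AS89). We want something different: a bound on each agent's own regret, the same for both, that forces efficiency for *every* pair of algorithms obeying it.

Here is a reason for hope. Suppose that the second agent does as well against tit-for-tat as tit-for-tat itself does. Then tit-for-tat does well against the second agent. So if the first agent does as well as tit-for-tat would have done, it earns the cooperative utility.

But making tit-for-tat the only robot writes the answer into the criterion. Admitting all robots proves too much, since the same argument with an extortionate robot (PD12) would give both agents more than $5/6$. We need a criterion that names no agreement, and under which fair offers work while greedy ones do not. We use two principles.

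1. *Large opportunities must be taken quickly, and modest ones only eventually.* Each time scale has a target utility, and the target falls as the scale grows, like an aspiration level (Sim55).
2. *The robot must obey the same rules as the agent.* An agent that has to notice opportunities quickly has to experiment often, and an opponent may punish experiments. It cannot be asked to match a robot that is excused from this duty.

## Peer Regret

Fix $\varepsilon=1/r$ for an integer $r\ge10$, and put

$$M=\varepsilon^{-4},\qquad \eta=\varepsilon^{10},\qquad y_k=1-k/M\quad(0\le k\le M).$$

The time scales are $L_0=(|A|+1)/\eta$ and $L_k=n_kL_{k-1}$. The large integers $n_k$ are specified at the start of the proofs. They depend only on $\varepsilon$ and the action sets.

At level $k$ a robot is credited with the target $y_k$, and it is fined heavily for falling short. A trial of expected value $x$ receives the **score**

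$$f_k(x)=y_k-\frac{(y_k-x)^+}{\varepsilon}.$$

The function $f_k$ is concave, nondecreasing and $(1/\varepsilon)$-Lipschitz, and $f_k(x)\le\min(x,y_k)$.

We now define the set $P_k$ of **peers of level $k$**. The set $P_0$ consists of all behaviors of length $L_0$. For $k\ge1$, a behavior $\sigma$ of length $L_k$ is cut into $n_k$ blocks of length $L_{k-1}$. It belongs to $P_k$ if the following two conditions hold.

**(a)** Whenever $\sigma$ can produce a history $h$ at which a block begins, $\sigma_h\in P_{k-1}$.

**(b)** For every behavior $\tau$ of the other agent and every robot $\pi\in P_{k-1}$, the **peer regret** is at most $5\varepsilon$:

$$\mathbf E\Big[\frac1{n_k}\sum_{t=1}^{n_k} f_k\big(U_1(\pi,\tau_{h_t})\big)\Big]-U_1(\sigma,\tau)\le5\varepsilon.$$

Since $f_k(x)\le x$, condition (b) is weaker than the same bound on (1). The definition mentions neither $u_2$ nor any particular action. We write $P^i_k$ when the agent must be named.

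For infinite play, cut time into **periods**. Each period has a value of $\varepsilon$ and lasts for the corresponding $L_M$ steps. We use $\varepsilon=1/10,1/11,\dots$ in turn, repeating each value often enough that the $j$th period has length $O(j^{1/4})$. This schedule is part of the criterion and is the same for both agents.

An infinite behavior **minimizes peer regret** if, after every history that it can produce at which a period begins, its behavior for that period is in $P_M$.

**Theorem 1** *In every bimatrix game, the first agent has a behavior, constructed without reference to $u_2$, that minimizes peer regret.*

*Moreover, let $\tau$ be any infinite behavior, and suppose that some robot $\pi$ of finite length has $U_1(\pi,\tau_h)\ge x$ for every history $h$. Then the average utility of every minimizer against $\tau$ has lower limit at least $x$, almost surely.*

The robot in Theorem 1 need not be a peer. Thus a minimizer always earns at least $v_1$, and it learns to cooperate with tit-for-tat. The next two theorems are our main results.

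**Theorem 2** *For every nondegenerate bimatrix game there is a constant $C$ such that, for every $\varepsilon$ as above, every $\sigma\in P^1_M$ and every $\tau\in P^2_M$,*

$$U_i(\sigma,\tau)\ge\max(e^*,v_i)-C\sqrt\varepsilon\qquad(i=1,2).$$

**Theorem 3** *If both agents in a nondegenerate bimatrix game minimize peer regret, then almost surely the distance from their vector of average utilities to $S$ tends to zero. In Game 1, the frequency of mutual cooperation tends to one almost surely.*

Nondegeneracy cannot simply be dropped. If $u_2$ is identically 1, then every behavior of the second agent minimizes peer regret, including one that holds the first agent to $v_1$.

A single time scale does not have this effect, even with unrestricted robots that receive full credit.

**Theorem 4** *In Game 1, for every $\varepsilon$ as above and every block length $L$, there are an $n$ and a pair of behaviors of length $nL$ with the following properties. Each has response regret (1) at most $5\varepsilon$ for all opponents and all robots. Against each other, each earns at most $1/6+\varepsilon$.*

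### Why Defection Cannot Last

We first describe the argument informally for Game 1. Start with a trigger behavior that offers the second agent a little more than $5/6$ and keeps a little less. Teaching by such offers is an old idea (Sma80; LS01).

The trigger behavior need not be a peer of higher levels, because it ignores opportunities. So at each level we let it leave its offer for anything that pays about the target. While the target exceeds $5/6$, whatever pays the robot that much pays the second agent less than $5/6$. The offer therefore remains the best that the second agent can get.

Eventually the target falls just below the offered utility, and the second agent's own criterion tells it to accept. It has one escape. It can lure the robot away from the offer often enough that the offer no longer scores well. This takes only a small fraction of the blocks, which is why one level does not suffice.

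However, the robot is paid well whenever it is lured away. At each further level the second agent must either accept, or pay for a fixed fraction of the remaining time. After many levels the robot earns nearly $5/6$ against every peer. When the target falls a little further, the first agent has to match that robot. The same reasoning applies with the agents exchanged.

## Peers Exist

Each $P_k$ is closed under finite mixtures. Indeed, (b) is linear in the mixture, and a continuation of a mixture is a mixture of continuations, so (a) follows by induction. In particular, a procedure satisfies (a) if in each block it chooses one of finitely many members of $P_{k-1}$ and runs it with fresh coins.

Fix a level $k\ge1$, and assume inductively that $P_{k-1}$ is nonempty. We use three standard tools.

**A finite list.** Suppose two behaviors of length $L_{k-1}$ have mixed actions within total variation $\eta/L_{k-1}$ at every history. Then they earn within $\eta$ of each other against every opponent. All behaviors of that length, for either agent, can be covered by $N\ge2$ cells of this diameter, with $N$ independent of the utilities. Choose a peer from each cell that contains one, repeating entries if needed. This gives a list $\pi^1,\dots,\pi^N\in P_{k-1}$ that approximates every member of $P_{k-1}$ to within $\eta$.

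**Tests.** Let $Y_t$ be the agent's realized average utility in block $t$, and let $V_t^j=U_1(\pi^j,\tau_{h_t})$. In each block, with probability $\eta$, the agent **tests** a uniformly random $\pi^j$ by playing it. Put $X_t^j=(N/\eta)Y_t$ if $\pi^j$ is tested, and $X^j_t=0$ otherwise. As in (ACBFS02), the mean of $X_t^j$ given the past is $V_t^j$. Over $n$ blocks, Doob's $L^2$ inequality gives

$$\mathbf E Z\le \frac{2N^2\sqrt n}{\eta},\qquad\text{where } Z=\max_{j,\ t\le n}\Big|\sum_{s\le t}(X_s^j-V_s^j)\Big|.\tag{2}$$

**A swap rule.** Consider $K$ options with rewards in an interval of length $B$. By (BM07), there is a deterministic rule that chooses a distribution $p_t$ from the earlier reward vectors and has the following property. For every reward sequence $x_t$, every $n'\le n$ and every map $\phi$ from options to options,

$$\sum_{t\le n'}\sum_j p_t(j)\big(x_t^{\phi(j)}-x_t^j\big)\le O\big(BK\sqrt{n\log K}\big).\tag{3}$$

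We take $n=n_k$ large enough that the right sides of (2) and (3) are at most $\eta n$, for $K\le N+1$ and $B=N/\eta+1$. Then also $2\sqrt n\le\eta n$.

**Lemma 1** *There is a peer $\lambda_k\in P_k$ whose response regret (1) is at most $3\eta$ for every $\tau$ and every $\pi\in P_{k-1}$.*

*Proof.* Feed the vectors $X_t$ to the swap rule. When not testing, play $\pi^j$ with probability $p_t(j)$. Since $p_t$ is determined before block $t$, for every $l$ we have

$$\mathbf E\sum_t Y_t\ \ge\ \mathbf E\sum_{t,j} p_t(j)X_t^j-\eta n\ \ge\ \mathbf E\sum_t V_t^{l}-2\eta n.$$

Passing from the list to $\pi$ costs another $\eta n$. Condition (b) follows from $f_k(x)\le x$, and (a) holds by construction. ∎

The next lemma says that what one peer can guarantee, every peer eventually obtains.

**Lemma 2** *For $k_0\le k\le M$, let $Q_k$ be a set of behaviors of length $L_k$ for the second agent. Suppose that, for $k>k_0$, the members of $Q_k$ satisfy (a) with $Q_{k-1}$ in place of $P_{k-1}$. If $x\le y_{k_0}$ and some member of $P_{k_0}$ earns at least $x$ against all of $Q_{k_0}$, then every member of $P_M$ earns at least $x-6\varepsilon$ against all of $Q_M$.*

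*Proof.* We may assume $x>6\varepsilon$. Put $x'=x-3\eta M>0$. By Lemma 1 and induction, for each $k\ge k_0$ some $\pi_k\in P_k$ earns at least $x'$ against all of $Q_k$.

Let $k$ be the first level with $y_k\le x'$. Then $k>k_0$ and $y_k\ge x'-1/M$. Against a member of $Q_k$, the robot $\pi_{k-1}$ scores $y_k$ in every block. By (b), every member of $P_k$ earns at least $y_k-5\varepsilon\ge x-6\varepsilon$. By (a), this bound passes to all higher levels on averaging over blocks. ∎

*Proof of Theorem 1.* Playing $\lambda_M$ in each period minimizes peer regret.

Now let $\pi$ have length $L$. Repeating it for $L_0$ steps earns at least $x-L/L_0$ after every history. Apply Lemma 2 with $k_0=0$, and with $Q_k$ the set of all continuations of $\tau$ of length $L_k$. In the $j$th period, a minimizer then has conditional expected average utility at least $x-o(1)$ as $j\to\infty$.

The total utility of period $j$, less its conditional mean, is a martingale difference of size $O(j^{1/4})$. By the strong law for martingales, the first $j$ of these sum to $o(j)$ almost surely. At least $j$ steps have passed by then, and an unfinished period is negligible. The claim follows. ∎

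## Keeping an Offer Open

We now promote a peer $\alpha$ to the next level while disturbing it as little as we can. Put $\zeta=20\eta/\varepsilon^2$.

**Lemma 3** *For each $\alpha\in P_{k-1}$ there is a procedure $W(\alpha)\in P_k$ that in each block either* stays *and plays $\alpha$, or* leaves *and plays a listed peer. It has the following properties.*

*(i) Fix any $\tau$. Let $g$ be the expected fraction of blocks in which $W(\alpha)$ leaves, and write their contribution to $U(W(\alpha),\tau)$ as $gw$ with $w\in F$. Then*

$$g\,(y_k-\varepsilon-w_1)\le2\eta.$$

*In particular, either $w_1\ge y_k-2\varepsilon$ or $g\le2\eta/\varepsilon$.*

*(ii) Let $\alpha\in P^1_{k-1}$ and $\beta\in P^2_{k-1}$. Suppose that for all behaviors $\pi$ and $\pi'$,*

$$f_k(U_1(\pi,\beta))\le U_1(\alpha,\beta)+\tfrac52\varepsilon,\qquad f_k(U_2(\alpha,\pi'))\le U_2(\alpha,\beta)+\tfrac52\varepsilon.$$

*Then $U(W(\alpha),W(\beta))$ is within $\zeta$ of $U(\alpha,\beta)$ in each coordinate.*

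*Proof.* Write $y=y_k$, $f=f_k$, $n=n_k$ and $b=y-\varepsilon$. The procedure tests throughout, and a test counts as leaving. In the other blocks it acts in two phases.

In the first phase it stays. After block $t$ it computes the estimated regret

$$D_t=\max_j\ t\,f\Big(\frac1t\sum_{s\le t}X_s^j\Big)-\sum_{s\le t}Y_s,$$

with $D_0=0$. The phase ends once $D_t>3\varepsilon n$. (Following a fixed plan until regret appears is a familiar device.)

In the second phase it starts the swap rule on options $0,1,\dots,N$ and draws an option from $p_t$. Option $j\ge1$ leaves for $\pi^j$, and its reward is $X_t^j$. Option 0 stays, and its reward is the *constant* $b$, whatever $\alpha$ really earns.

*Membership in $P_k$.* Condition (a) holds by construction. For (b), fix $j$, and let the first phase last $T\le n$ blocks. We have $D_{T-1}\le3\varepsilon n$. Apply Jensen's inequality and the Lipschitz bound to the first $T-1$ blocks, and bound the last block by 1. This gives

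$$\sum_{t\le T}\big(f(V_t^j)-Y_t\big)\le3\varepsilon n+Z/\varepsilon+1.\tag{4}$$

The event $t>T$ is determined before block $t$. Apply (3) to the map sending option 0 to $j$ and fixing the others, and then to the map sending every option to 0. Taking expectations gives

$$\mathbf E\sum_{t>T}p_t(0)(V_t^j-b)\le\eta n,\qquad \mathbf E\sum_{t>T}\sum_{l\ge1}p_t(l)(b-V_t^l)\le\eta n.\tag{5}$$

Since $V_t^j-b\ge\varepsilon-(y-V_t^j)^+$, the first inequality implies

$$\mathbf E\sum_{t>T}p_t(0)\le\mathbf E\sum_{t>T}\frac{(y-V_t^j)^+}{\varepsilon}+\frac{\eta n}{\varepsilon}.$$

Utilities are nonnegative, tests cost at most $\eta n$, and $b\le1$. So the second inequality in (5) implies

$$\mathbf E\sum_{t>T}Y_t\ \ge\ \mathbf E\sum_{t>T}\big(b-p_t(0)\big)-2\eta n\ \ge\ \mathbf E\sum_{t>T}\big(f(V_t^j)-\varepsilon\big)-2\eta n-\frac{\eta n}{\varepsilon}.$$

Combine this with (4). Passing from the list to an arbitrary peer changes each score by at most $\eta/\varepsilon$. Hence the peer regret is at most $4\varepsilon+6\eta/\varepsilon\le5\varepsilon$.

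*Property (i).* Sum $b-Y_t$ over the blocks in which the procedure leaves. Tests contribute at most $\eta n$ in expectation. By the second inequality in (5), so do the other blocks in which it leaves.

*Property (ii).* Consider the ideal process in which neither agent ever ends its first phase. It agrees with the real process until some $D_t$ exceeds $3\varepsilon n$. Its blocks are independent and identically distributed.

In the ideal process, $V_t^j$ is a constant $V^j\le U_1(\pi^j,\beta)+\eta$. The mean $\bar Y$ of $Y_t$ is within $2\eta$ of $U_1(\alpha,\beta)$. The hypothesis therefore gives $f(V^j)-\bar Y\le\frac{11}4\varepsilon$.

Let $Z'=\max_{t\le n}|\sum_{s\le t}(Y_s-\bar Y)|$, so that $\mathbf EZ'\le2\sqrt n\le\eta n$. For every $t$,

$$D_t\le\tfrac{11}4\varepsilon n+Z/\varepsilon+Z'.$$

By Markov's inequality, the first agent's statistic exceeds $3\varepsilon n$ at some time with probability at most $8\eta/\varepsilon^2$. The same holds for the second agent. The real expected utilities are thus within $16\eta/\varepsilon^2+2\eta\le\zeta$ of $U(\alpha,\beta)$. ∎

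## Teaching a Peer

**Lemma 4** *Suppose $v_1\le e$. Let $z\in F$ have $\Delta=z_2-v_2>0$, and suppose that one of the following holds:*

*(A) $z_2\ge e+5\varepsilon$;*

*(B) $z_2=m_2=e\le z_1$.*

*Then $U_1(\sigma,\tau)\ge\min(z_1,e)-20\varepsilon/\Delta$ for all $\sigma\in P^1_M$ and $\tau\in P^2_M$.*

*Proof.* We may assume $z_2\ge2\varepsilon$, since otherwise the bound is negative. Let $k_1$ be the last level with $y_{k_1}\ge z_2-2\varepsilon$. Put

$$a=\min(z_1,e)-4\varepsilon,\qquad\Phi(x)=x_2+\Delta\,(a-x_1)^+.$$

The function $\Phi$ is convex and at most 2 on $F$. The inequality $\Phi(x)\le z_2$ says that the second agent gets at most $z_2$, and that it can approach $z_2$ only by letting the first agent have nearly $a$.

*Step 1: the offer.* Choose a sequence of $L_0$ joint actions whose first $t$ terms give agent $i$ a total within $|A|$ of $tz_i$, for all $t$ and $i$. To obtain one, write $z$ as a mixture of joint actions, and at each step choose the joint action whose count is furthest below its quota. No count then exceeds its quota by as much as one, which gives the bound.

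Let $\alpha_0$ follow this sequence until the second agent departs from it, and afterwards hold that agent to $v_2$. Define $\beta_0$ symmetrically. For $1\le k\le k_1$, put

$$\alpha_k=W(\alpha_{k-1})\in P_k^1,\qquad\beta_k=W(\beta_{k-1})\in P_k^2.$$

Let $\delta_k=(k+1)\zeta$, and note that $\delta_k\le40\varepsilon^4\le\varepsilon/4$. We claim the following for $0\le k\le k_1$.

- **(I)** $\Phi(U(\alpha_k,\tau))\le z_2+\delta_k$ for every $\tau$.
- **(II)** If $k=0$ or $y_k>e+2\varepsilon$, then $U_1(\sigma,\beta_k)\le\max(z_1,e)+\delta_k$ for every $\sigma$.
- **(III)** $|U_i(\alpha_k,\beta_k)-z_i|\le\delta_k$ for $i=1,2$.

For $k=0$, fix $\tau$. Let $\theta$ be the expected fraction of steps from the second agent's first departure onward. Then

$$U_1(\alpha_0,\tau)\ge z_1-\theta-\eta,\qquad U_2(\alpha_0,\tau)\le z_2-\theta\Delta+\eta,$$

which gives (I). In the same way $U_1(\sigma,\beta_0)\le\max(z_1,v_1)+\eta$, which gives (II). The choice of the sequence gives (III).

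*Step 2: carrying the offer upward.* Assume the three claims at level $k-1$, where $1\le k\le k_1$.

For (I), write $U(\alpha_k,\tau)=(1-g)w'+gw$ as in Lemma 3(i). The point $w'$ is an average of vectors $U(\alpha_{k-1},\tau_h)$, so $\Phi(w')\le z_2+\delta_{k-1}$. If $g\le2\eta/\varepsilon$, convexity gives (I), because $2g\le\zeta$.

Otherwise $w_1\ge y_k-2\varepsilon\ge z_2-4\varepsilon\ge a$, and so $\Phi(w)=w_2$. In case (A) we have $w_1>e$, and the definition of $e$ gives $w_2\le e\le z_2$. In case (B), $w_2\le m_2=z_2$. Convexity again gives (I).

For (II), split $U(\sigma,\beta_k)$ in the same way. Either the blocks in which $\beta_k$ leaves have weight at most $2\eta/\varepsilon$, or their average $w$ has $w_2\ge y_k-2\varepsilon>e$, and hence $w_1\le e$. The remaining blocks are covered by (II) at level $k-1$.

For (III), we check the hypothesis of Lemma 3(ii) for $\alpha=\alpha_{k-1}$ and $\beta=\beta_{k-1}$. By (I) and (III) at level $k-1$,

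$$f_k(U_2(\alpha,\pi'))\le U_2(\alpha,\pi')\le z_2+\delta_{k-1}\le U_2(\alpha,\beta)+\varepsilon/2.$$

For the first agent there are three possibilities.

- In case (A), $z_1\le e$ and $y_k\ge e+3\varepsilon$. By (II), $U_1(\pi,\beta)\le y_k-\varepsilon$. The score is then at most $y_k-1\le0$.
- In case (B) with $y_k>e+2\varepsilon$, (II) bounds the score by $z_1+\delta_{k-1}\le U_1(\alpha,\beta)+\varepsilon/2$.
- In case (B) with $y_k\le e+2\varepsilon$, the score is at most $y_k\le z_1+2\varepsilon\le U_1(\alpha,\beta)+\frac52\varepsilon$.

So Lemma 3(ii) applies and gives (III).

*Step 3: accept or pay.* Define the worst shortfall of the robot against peers,

$$d_k=\sup_{\tau\in P_k^2}\big(a-U_1(\alpha_k,\tau)\big)^+\le1.$$

Consider a level with $z_2-2\varepsilon\le y_k\le z_2-\varepsilon$. There are at least $\varepsilon^{-3}$ such levels. They are consecutive, and the last is $k_1$.

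Fix $\tau\in P^2_k$. Let $g_t$ be the probability, given $h_t$, that $\alpha_k$ leaves in block $t$. Let $g$ be the expected average of the $g_t$.

Suppose the robot $\beta_{k-1}$ replaced the second agent in block $t$. By (III), it would earn at least $(1-g_t)(z_2-\delta_{k-1})\ge y_k-g_t$. Its score would be at least $y_k-g_t/\varepsilon$. This robot is a peer, so condition (b) for $\tau$ gives

$$U_2(\alpha_k,\tau)\ge y_k-g/\varepsilon-5\varepsilon\ge z_2-7\varepsilon-g/\varepsilon.$$

If $g\le\varepsilon^2$, this inequality and (I) give $(a-U_1(\alpha_k,\tau))^+\le9\varepsilon/\Delta$.

Suppose instead that $g>\varepsilon^2$. By condition (a) for $\tau$, each block in which $\alpha_k$ stays yields it at least $a-d_{k-1}$ in expectation. By Lemma 3(i), the other blocks contribute at least $g(y_k-\varepsilon)-2\eta\ge ga-2\eta$. Hence

$$a-U_1(\alpha_k,\tau)\le(1-\varepsilon^2)d_{k-1}+2\eta.$$

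Since $2\eta\le9\varepsilon^3/\Delta$, the two cases together give

$$(d_k-9\varepsilon/\Delta)^+\le(1-\varepsilon^2)\,(d_{k-1}-9\varepsilon/\Delta)^+.$$

Over $\varepsilon^{-3}$ levels these factors multiply to at most $\exp(-1/\varepsilon)\le\varepsilon$. Thus $d_{k_1}\le10\varepsilon/\Delta$.

*Step 4: the agent matches the robot.* The peer $\alpha_{k_1}$ earns at least $x=a-10\varepsilon/\Delta$ against all of $P^2_{k_1}$. Also $x\le e-4\varepsilon\le y_{k_1}$. Lemma 2, with $Q_k=P_k^2$, shows that all $\sigma\in P^1_M$ and $\tau\in P^2_M$ satisfy

$$U_1(\sigma,\tau)\ge x-6\varepsilon\ge\min(z_1,e)-20\varepsilon/\Delta.\qquad∎$$

*Proof of Theorem 2.* By symmetry it is enough to treat the first agent. Lemma 2, applied to maximin play with $k_0=0$, gives $U_1\ge v_1-6\varepsilon$. If $v_1\ge e$ we are done, since $e\ge e^*$.

Assume $v_1<e$, and take $z^*\in S$. If $v_2\le e$, then a point attaining $e$ is individually rational, so $e^*=e$. Whether or not $v_2\le e$, it follows that $z_2^*\ge\max(e,v_2)$.

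Suppose first that $m_2=e$. Nondegeneracy gives $v_2<e$, so $z^*$ satisfies (B). Lemma 4 gives $U_1\ge e-20\varepsilon/(m_2-v_2)$.

Otherwise $m_2>e$, and $\kappa=m_2-\max(e,v_2)$ is positive. Choose $z^\circ\in F$ with $z^\circ_2=m_2$, and put

$$z=(1-\sqrt\varepsilon)\,z^*+\sqrt\varepsilon\,z^\circ.$$

Then $z_1\ge e^*-\sqrt\varepsilon$ and $z_2\ge\max(e,v_2)+\kappa\sqrt\varepsilon$. If $\sqrt\varepsilon\le\kappa/5$, then (A) holds with $\Delta\ge\kappa\sqrt\varepsilon$, and Lemma 4 gives

$$U_1\ge e^*-21\sqrt\varepsilon/\kappa.$$

If $\sqrt\varepsilon>\kappa/5$, the right side is negative and the bound holds trivially. ∎

*Proof of Theorem 3.* Apply Theorem 2 in each period, conditionally on the history. The martingale argument in the proof of Theorem 1 shows that, almost surely, the average utility of agent $i$ has lower limit at least $\max(e^*,v_i)$. The averages lie in the compact set $F$, so all their limit points lie in $S$.

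In Game 1 the two utilities sum to $5/3$ under mutual cooperation and to at most 1 otherwise. The average sum tends to $5/3$, so the frequency of mutual cooperation tends to one. ∎

*Proof of Theorem 4.* Use the procedure of Lemma 3 with three changes. Let the list approximate all behaviors of length $L$, replace $f$ by the identity, and run the learner of Lemma 1 in the second phase. Let $\alpha$ and $\beta$ always defect.

Inequality (4) bounds the regret of the first phase, and the proof of Lemma 1 bounds that of the second. The total is at most $5\varepsilon$. Always defecting is a best response to itself, so the proof of Lemma 3(ii) applies. Each agent therefore earns at most $1/6+\zeta\le1/6+\varepsilon$. ∎

## Future Work

### Faster Convergence

Each level learns over all peers of the level below, so $L_M$ is a tower of exponentials whose height grows like $\varepsilon^{-4}$. The proof of Theorem 2 needs far fewer robots: trigger behaviors, their images under $W$, maximin play, and the learners $\lambda_k$. It is open whether a criterion with the same effect can work on time scales polynomial in $1/\varepsilon$.

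### Different Clocks and More Agents

Our agents share their block boundaries, and it would be better not to assume this. With three agents there is a further obstacle. An opportunity that lures one robot away may harm another robot, so Step 3 no longer applies.

### Opponents That Are Not Peers

We do not claim that two minimizers form an equilibrium. By Theorem 1, a minimizer eventually accepts an extortionate offer that is held open forever. The agents in Theorem 3 are protected because an opponent that meets the criterion cannot hold out in this way.

## Conclusion

Traditional regret rules out cooperation in the Prisoner's Dilemma, and response regret permits it. Peer regret requires it. The criterion can be met against every opponent using only one's own utility. In every nondegenerate bimatrix game with observed actions, any two agents that meet it on a common clock approach the egalitarian set, however their algorithms were designed.
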